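# Iterative Proportional Fitting for Quantum Marginals: Convergence without a Positive Definite Solution, and the Sharp Rate

Claude

*Autonomous unpublished manuscript*

We show that, in finite dimensions, the matrix-logarithm form of iterative proportional fitting converges to the maximum entropy state for every consistent family of overlapping quantum marginals. The control is almost cyclic, and the iteration runs on the subspace allowed by the supports of the marginals. If the problem has singularity degree $d\ge1$, the error in relative entropy is $O(k^{-1/(2^{d+1}-1)})$, and for every $d$ this order is attained on a system of qubits. These results come from a Dykstra-type algorithm for convex constraints on the outputs of quantum channels, which needs only a feasible point with positive definite outputs. Exact Bregman projections give the same iterates in the classical case, but not here. They converge to the solution if the marginals are positive definite and $d\le1$, whereas for certain singular marginals they converge to a wrong state.

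*Keywords:* Bregman projection, Dykstra's algorithm, quantum marginal problem, singularity degree

*2020 Mathematics Subject Classification:* 90C25, 90C22, 81P17

## 1. Introduction

Iterative proportional fitting finds the distribution of maximum entropy with prescribed marginals. Each step multiplies the current distribution by the ratio of one prescribed marginal to the current one, and this is an exact projection in relative entropy. Csiszár [7] proved convergence on finite sets whenever the marginals are consistent. Dykstra [8] introduced the corrections needed for convex constraints.

Bauschke and Lewis [2] proved convergence of Dykstra's algorithm with Bregman projections when some feasible point is interior to the domain of the objective. Bregman, Censor and Reich [5] read the corrections as supporting half-spaces. This allowed them to treat feasible sets lying entirely in the boundary, such as entropy problems with no positive solution. Their proof depends on condition D3 of [5], which says that the Bregman distance from the limit to the terms of a convergent sequence tends to zero.

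The von Neumann entropy violates D3 [1, Example 7.29], and Pauwels [18] showed that on compact domains D3 forces the domain to be a polytope. Weis and Knauf [21] found that a limit of Gibbs states need not have maximum entropy among the states with the same constraint values. Thus vanishing residuals do not identify the limit of a matrix algorithm. Yet the boundary case is a basic one for quantum marginals. It occurs whenever the data are the marginals of a ground state of a nonscalar Hamiltonian whose terms act on the given subsystems.

For matrices, the two descriptions of the classical step give different algorithms. The multiplicative one becomes

$$X^{k+1}\ \propto\ \exp\big(\log X^k+(\log\rho_S-\log X^k_S)\otimes I\big),\tag{1.1}$$

where $\rho_S$ and $X_S^k$ are the prescribed and current marginals on a subsystem $S$. The other is the exact Bregman projection. Feliciangeli, Gerolin and Portinale [9] proved convergence of exact projections for disjoint subsystems, where a product state is always feasible. For overlapping subsystems see the numerical method of [17] and the scaling algorithms of [10, 11], which we discuss in Section 6.

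Our main result is that Csiszár's theorem for marginals holds for (1.1). Once the kernels of the marginals are removed, consistency alone gives convergence under any almost cyclic control. We also find the exact worst-case exponent for each singularity degree, beginning with $k^{-1/3}$ in degree one. As far as we know, neither assertion was previously available.

Section 2 presents the algorithm for general convex constraints, and Section 3 proves convergence and the rate. Section 4 realizes linear systems as marginal problems and deduces sharpness. Exact projections are treated in Section 5, and comparisons follow in Section 6.

All spaces are finite-dimensional. A *state* is a positive semidefinite matrix of trace one, and its *support* is its range. A *channel* is a completely positive trace-preserving map. We use the Hilbert–Schmidt inner product and norm. The notation $a\lesssim b$ means $a\le cb$, where $c$ may depend on the data and the control but not on the running variables. We write $a\asymp b$ if also $b\lesssim a$. For $X\succeq0$ and $Y\succ0$ put $D(X,Y)=\operatorname{tr}X(\log X-\log Y)$. We use three standard facts.

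**F1** $D(X,Y)\ge\operatorname{tr}X-\operatorname{tr}Y$, and $D(X,Y)\ge\frac12\|X-Y\|^2$ for states.

**F2** $D(\Phi X,\Phi Y)\le D(X,Y)$ for every channel $\Phi$ [16].

**F3** On a nonempty closed convex set of states, $\operatorname{tr}X\log X$ plus a linear function has a unique minimizer. Its support contains the support of every member of the set.

## 2. The algorithm and preliminary results

Let $X^0\succ0$ be a state on $\mathcal H$. For $i=1,\dots,m$, let $\Phi_i$ be a channel from $\mathcal H$ to $\mathcal H_i$, and let $K_i$ be a closed convex set of states on $\mathcal H_i$. Our problem is

$$\min f(X):=D(X,X^0),\qquad X\in C:=\{X\text{ a state}\mid \Phi_iX\in K_i\text{ for all }i\}.\tag{2.1}$$

We make one assumption.

**Q** There is $\bar Y\in C$ with $\Phi_i\bar Y\succ0$ for all $i$.

Every member of $C$ may be singular. Denote the solution of (2.1) by $X^*$ and its value by $f^*$.

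**Example 2.1 (the marginal problem).** Let $S_1,\dots,S_m$ be sets of factors of a tensor product. Let $\rho_i$ be states on them which are *consistent*, that is, they are the marginals of some state. Put

$$\mathcal H_i=\operatorname{supp}\rho_i,\qquad \mathcal H=\bigcap_i\big(\mathcal H_i\otimes(\text{factors outside }S_i)\big).\tag{2.2}$$

This reduction corresponds to deleting the cells of a table that lie in a zero margin. Every state with the given marginals is supported in $\mathcal H$. Let $\Phi_i$ be the partial trace, and let $K_i=\{\rho_i\}$. Then **Q** holds automatically. If $X^0=I/\dim\mathcal H$, then $X^*$ is the consistent state of maximum entropy.

As in [5], the algorithm keeps one supporting half-space for each set.

**Algorithm 2.2.**

1. **Data:** a state $X^k\succ0$, Hermitian matrices $a_i^k$ on $\mathcal H_i$, points $\sigma_i^k\in K_i$, and the numbers $\alpha_i^k=\langle a_i^k,\sigma_i^k\rangle$.

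2. **Initialization:** $a_i^0=0$, and $\sigma_i^0\in K_i$ is arbitrary.

3. **Iterative step:** Take $i=i_k$ and $\tau^k=\Phi_iX^k$.

   3.1. Let $\sigma_i^{k+1}$ minimize $D(\sigma,\tau^k)-\langle a_i^k,\sigma\rangle$ over $\sigma\in K_i$.

   3.2. Put
   $$a_i^{k+1}=a_i^k+\log\tau^k-\log\sigma_i^{k+1},$$
   $$Z^{k+1}=\exp\big(\log X^k+\Phi_i^*(\log\sigma_i^{k+1}-\log\tau^k)\big),\qquad X^{k+1}=Z^{k+1}/\operatorname{tr}Z^{k+1}.$$
   The data of the other indices do not change.

4. **Control sequence:** The control is almost cyclic. That is, for some $T$, any $T$ consecutive indices $i_k$ include all of $1,\dots,m$.

**Remark 2.3.** In Example 2.1, Step 3.1 simply returns $\rho_i$. The algorithm is then (1.1), with the increment compressed to $\mathcal H$, and the $a_i^k$ need not be stored.

**Lemma 2.4.** *The algorithm is well defined, and*

$$\langle a_i^k,\sigma\rangle\le\alpha_i^k\quad\text{for all }\sigma\in K_i.\tag{2.3}$$

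*There are numbers $\varphi_k$, with $\varphi_0=0$, such that every state $Y$ satisfies*

$$D(Y,X^k)=f(Y)-\varphi_k+\sum_i\big(\langle a_i^k,\Phi_iY\rangle-\alpha_i^k\big).\tag{2.4}$$

**Proof.** Since $X^k$ dominates a positive multiple of $\bar Y$, we have $\tau^k\succ0$. By **F3** and **Q**, $\sigma_{i_k}^{k+1}\succ0$. The optimality condition in Step 3.1 is (2.3) for the updated index. By induction,

$$\log X^k=\log X^0-\sum_i\Phi_i^*a_i^k+c_kI,\qquad c_0=0,\quad c_{k+1}=c_k-\log\operatorname{tr}Z^{k+1}.$$

This gives (2.4) with $\varphi_k=c_k-\sum_i\alpha_i^k$. □

Identity (2.4) is the analogue of [5, (3.4)]. The next lemma shows that $\varphi_k$ increases, although the step is in general not a projection.

**Lemma 2.5.** *We have $\operatorname{tr}Z^{k+1}\le1$ and*

$$\eta_k:=\varphi_{k+1}-\varphi_k\ \ge\ D(\sigma_{i_k}^{k+1},\tau^k)-\log\operatorname{tr}Z^{k+1}.\tag{2.5}$$

**Proof.** Write $i=i_k$, $Z=Z^{k+1}$ and $\sigma=\sigma_i^{k+1}$. By the definition of $Z$, followed by **F2** and **F1**,

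$$0=D(Z,X^k)-\langle\Phi_iZ,\log\sigma-\log\tau^k\rangle\ge D(\Phi_iZ,\sigma)\ge\operatorname{tr}Z-1.$$

Moreover, $\alpha_i^k-\alpha_i^{k+1}=\alpha_i^k-\langle a_i^k,\sigma\rangle+D(\sigma,\tau^k)\ge D(\sigma,\tau^k)$ by (2.3). □

Put $\delta_k=f^*-\varphi_k$. By (2.3) and (2.4),

$$0\le D(X^*,X^k)\le\delta_k,\tag{2.6}$$

with equality on the right when the $K_i$ are singletons. In particular, $\sum_k\eta_k\le f^*$.

## 3. Convergence

The rate is governed by the sensitivity of the optimal value,

$$\omega(r)=f^*-\min\{f(X)\mid X\text{ a state},\ \operatorname{dist}(\Phi_iX,K_i)\le r\text{ for all }i\}.$$

This function is bounded and nondecreasing. By compactness and the continuity of $f$, it tends to $0$ as $r\downarrow0$.

**Theorem 3.1.** *Assume **Q**. Then Algorithm 2.2 has the following properties, where $0<\theta<1$ and $\gamma=\theta/(2-\theta)$.*

(i) *$\delta_k\to0$. Hence $D(X^*,X^k)\to0$ and $X^k\to X^*$.*

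(ii) *If $\omega(r)\lesssim r^\theta$ for small $r$, then $\delta_k\lesssim k^{-\gamma}$.*

(iii) *If $\omega(r)\asymp r^\theta$ for small $r$, then $\delta_k\asymp k^{-\gamma}$.*

**Proof.** We proceed in five steps. For $a=(a_1,\dots,a_m)$ put $\|a\|=\sum_i\|a_i\|$.

*Step 1.* We bound the size of one iteration. By **F2** and Lemmas 2.4 and 2.5, $D(\Phi_i\bar Y,\Phi_iX^k)\le f(\bar Y)$. Since $\Phi_i\bar Y\succ0$ and $-\log\Phi_iX^k\succeq0$, the eigenvalues of $\Phi_iX^k$ are bounded away from zero.

By (2.5) and **F1**, $\|\sigma_{i_k}^{k+1}-\tau^k\|\le\sqrt{2\eta_k}\to0$. So the eigenvalues of the positive definite matrices $\sigma_{i_k}^{k+1}$ are also bounded away from zero. The logarithm is Lipschitz on such matrices, whence

$$\|a^{k+1}-a^k\|\lesssim\sqrt{\eta_k}.\tag{3.1}$$

Applying **F1** in both orders, we obtain

$$\|X^{k+1}-X^k\|^2\le\langle X^{k+1}-X^k,\log X^{k+1}-\log X^k\rangle\lesssim\|X^{k+1}-X^k\|\,\|a^{k+1}-a^k\|.$$

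Thus $\|X^{k+1}-X^k\|\lesssim\sqrt{\eta_k}$.

Let $\Delta_n=\delta_{nT}$ and $r_n=(\Delta_n-\Delta_{n+1})^{1/2}$, so that $\sum r_n^2<\infty$. Every index is used between times $nT$ and $(n+1)T$. Therefore, for $k=(n+1)T$,

$$\max_i\|\sigma_i^k-\Phi_iX^k\|\le cr_n,\qquad\|a^k\|\le c\sum_{j\le n}r_j.\tag{3.2}$$

*Step 2.* The multipliers may be unbounded. We show that they escape only in the directions of the closed convex cone

$$\mathcal N=\Big\{b\ \Big|\ \sum_i\langle b_i,\sigma_i-\Phi_iX\rangle\le0\text{ for all }\sigma_i\in K_i\text{ and all states }X\Big\}.$$

By (2.3) and (2.4), all such $\sigma_i$ and $X$ satisfy

$$\sum_i\langle a_i^k,\sigma_i-\Phi_iX\rangle\le f(X)-\varphi_k-D(X,X^k)\le f(X).$$

Hence, along a subsequence with $\|a^k\|\to\infty$, every cluster point of $a^k/\|a^k\|$ lies in $\mathcal N$. It follows that for each $\varepsilon>0$ there is $c_\varepsilon$ with

$$\operatorname{dist}(a^k,\mathcal N)\le\varepsilon\|a^k\|+c_\varepsilon\quad\text{for all }k.\tag{3.3}$$

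*Step 3.* Take $k=(n+1)T$ and $Y=X^k$ in (2.4). By (3.2) and the definition of $\mathcal N$,

$$\Delta_{n+1}=f^*-f(X^k)+\sum_i\langle a_i^k,\sigma_i^k-\Phi_iX^k\rangle\le\omega(cr_n)+cr_n\operatorname{dist}(a^k,\mathcal N).$$

Now use (3.2), (3.3), the relation $\Delta_n=\Delta_{n+1}+r_n^2$ and the boundedness of $r_n$. For every $\varepsilon>0$ we find $\ell_0>\sup_n r_n$ such that

$$\Delta_n\le\omega(cr_n)+\varepsilon\ell_nr_n,\qquad\ell_n:=\ell_0+\sum_{j<n}r_j.\tag{3.4}$$

By the Cauchy–Schwarz inequality, $\ell_n=O(\sqrt n)$. If $\Delta_n$ had a positive limit, (3.4) would give $r_n\gtrsim n^{-1/2}$ for large $n$, contradicting $\sum r_n^2<\infty$. This proves (i).

*Step 4.* Under the hypothesis of (ii), put $p=\theta/(1-\theta)$ and choose $\varepsilon=1/(4p)$. Since $r^\theta=(\ell r)^\theta(\ell^{-p})^{1-\theta}$, Young's inequality and (3.4) give a constant $B>0$ with

$$\Delta_n\le2\varepsilon\ell_nr_n+B\ell_n^{-p}.$$

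Let $w_n=\Delta_n\ell_n^p$ and $x=r_n/\ell_n\le1$. If $w_n\ge2B$, then $\Delta_n\le\ell_nr_n/p$. In that case $r_n^2\ge px\Delta_n$, and

$$w_{n+1}\le w_n(1-px)(1+x)^p\le w_n.$$

If $w_n<2B$, then $w_{n+1}\le2^{p+1}B$. Thus $w_n$ is bounded.

We may suppose that all $\Delta_n$ are positive. Substituting $\ell_n\lesssim\Delta_n^{-1/p}$ in (3.4) gives $\Delta_n\lesssim r_n^\theta+\Delta_n^{-1/p}r_n$. Since $1+1/p=1/\theta$, we get $r_n\gtrsim\Delta_n^{1/\theta}$, whichever term is larger. Equivalently,

$$\Delta_n-\Delta_{n+1}\gtrsim\Delta_n^{1+1/\gamma}.$$

By the convexity of $t^{-1/\gamma}$, this implies $\Delta_{n+1}^{-1/\gamma}-\Delta_n^{-1/\gamma}\gtrsim1$. As $\delta_k$ is nonincreasing, (ii) follows.

*Step 5.* Apply (2.3) and (2.4) to the minimizer in the definition of $\omega(r)$. This gives

$$\delta_k\ge\omega(r)-r\|a^k\|.$$

By (3.1), part (ii) and the Cauchy–Schwarz inequality on dyadic blocks,

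$$\|a^k\|\lesssim1+\sum_{2^j<k}(2^j\delta_{2^j})^{1/2}\lesssim k^{(1-\gamma)/2}.$$

Choose $r=\beta k^{-\gamma/\theta}$. Since $(1-\gamma)/2-\gamma/\theta=-\gamma$, the hypothesis of (iii) yields $\delta_k\ge(c'\beta^\theta-c''\beta)k^{-\gamma}$ with $c'>0$. A small fixed $\beta>0$ proves (iii). □

We now estimate $\omega$ for the marginal problem. Let $\mathcal L$ be the real space of all $\sum_i\Phi_i^*O_i$ with $O_i$ Hermitian. These are the local Hamiltonians, compressed to $\mathcal H$. Let $F=\operatorname{supp}X^*$, which by **F3** contains the support of every consistent state. Consider chains

$$\mathcal H=F_0\supset F_1\supset\dots\supset F_d=F\tag{3.5}$$

with the following property: for each $j\ge1$ there is $E_j\in\mathcal L$, with $\langle E_j,X^*\rangle=0$, whose compression to $F_{j-1}$ is positive semidefinite with kernel $F_j$. Such chains exist by facial reduction [3, 19]. Their least length $d<\dim\mathcal H$ is the *singularity degree*.

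Thus $d=0$ means that some consistent state is positive definite on $\mathcal H$. The condition $d\le1$ means that $F$ is the ground space of a member of $\mathcal L$.

**Theorem 3.2.** *For any consistent marginals, apply Algorithm 2.2 on the space (2.2), starting from any positive definite state. Then $X^k\to X^*$. If $d=0$, then $D(X^*,X^k)$ tends to zero geometrically. If $d\ge1$, then $\omega(r)\lesssim r^{2^{-d}}$ and*

$$D(X^*,X^k)\lesssim k^{-1/(2^{d+1}-1)}.$$

**Proof.** Convergence follows from Theorem 3.1(i). Since $X^*$ is positive definite on $F$, the Lagrange multiplier rule on $F$ and convexity give $A\in\mathcal L$ such that

$$f(X')\ge f^*+\langle A,X'-X^*\rangle\quad\text{for all }X'\succeq0\text{ supported in }F.\tag{3.6}$$

Suppose $d\ge1$ and put $\theta=2^{-d}$. Let $X$ be a state with $\|\Phi_iX-\rho_i\|\le r\le1$ for all $i$. Then $|\langle E,X-X^*\rangle|\lesssim r\|E\|$ for $E\in\mathcal L$.

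We follow Sturm [19]. Let $P_j$ be the projector onto $F_j$ and put $t_j=\operatorname{tr}(I-P_j)X$, so that $t_0=0$. Positivity of $X$ gives $\|X-P_jXP_j\|\lesssim\sqrt{t_j}$. Hence

$$t_j-t_{j-1}\lesssim\langle E_j,P_{j-1}XP_{j-1}\rangle\lesssim r+\sqrt{t_{j-1}},$$

and by induction $\sqrt{t_d}\lesssim r^\theta$.

Put $X'=P_dXP_d$ and $X''=(I-P_d)X(I-P_d)$. Their sum is the average of $X$ and a unitary conjugate of $X$. By convexity,

$$\operatorname{tr}X\log X\ge\operatorname{tr}X'\log X'+\operatorname{tr}X''\log X''.$$

The last term is at least $-c\sqrt{t_d}$, because $x\log x\ge-\sqrt x$. Also $\|X-X'\|\lesssim r^\theta$. Together with (3.6), these estimates give $f(X)\ge f^*-c'r^\theta$. Now apply Theorem 3.1(ii).

If $d=0$, the multiplier rule shows that $B^k=\log X^k-\log X^*$ lies in $\mathcal L$. Since $X^k\to X^*\succ0$, we have $\|B^k\|\lesssim\|X^k-X^*\|\lesssim\sqrt{\delta_k}$. For $k=(n+1)T$, (3.2) gives

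$$\delta_k=D(X^*,X^k)\le\langle B^k,X^k-X^*\rangle\lesssim\sqrt{\delta_k}\,r_n.$$

So $\Delta_{n+1}\lesssim\Delta_n-\Delta_{n+1}$, which gives geometric decay. □

## 4. Sharpness of the rate

Marginal constraints appear more special than general linear ones, because each fixes the expectations of a whole matrix algebra. The next lemma shows that they can reproduce linear constraints exactly, block by block. It combines Kitaev's clock construction [13] with an error-correcting code. Broadbent and Grilo [6] used encoded history states in a related way to hide information from local marginals.

**Lemma 4.1.** *Let $N$ be a power of $4$. Let $\mathcal L_1,\dots,\mathcal L_q$ be real spaces of Hermitian $N\times N$ matrices, each properly containing $\mathbb RI$. Let $Y$ be a state such that each set*

$$C_i=\{X\text{ a state}\mid\langle A,X-Y\rangle=0\text{ for all }A\in\mathcal L_i\}$$

*contains a positive definite matrix. Then there are consistent marginals $\rho_1,\dots,\rho_m$ on a system of qubits, and an isometry $V$ of $\mathbb C^N$ onto their space (2.2), with the following property. Under this identification, $\Phi_i^*$ maps the Hermitian matrices onto $\mathcal L_i$ for $i\le q$, and onto $\mathbb RI$ for $i>q$. The $i$-th constraint set is $C_i$ for $i\le q$, and is the set of all states for $i>q$.*

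**Proof.** *Step 1.* The toric code on an $8\times8$ torus [12] is a four-dimensional subspace of a system of qubits. It is the common kernel of positive semidefinite *checks*, each acting on four qubits. Every operator on at most seven qubits compresses to a scalar on it. Taking several copies gives an isometry $J$ from $\mathbb C^N$ into $n$ *data qubits* whose range has the same two properties.

Choose nonzero $A_1,\dots,A_s$ and a partition $\Lambda_1,\dots,\Lambda_q$ of $\{1,\dots,s\}$ such that $\mathcal L_i$ is spanned by $I$ and the $A_l$ with $l\in\Lambda_i$. Expand in signed Pauli matrices $B_{j,t}$:

$$JA_lJ^*=\sum_{j:\,l(j)=l}p_j\,B_{j,1}\otimes\dots\otimes B_{j,n},\qquad p_j>0.$$

After rescaling the $A_l$, we have $\sum_jp_j=1$. Split each term into two halves, and in one of them negate both the first and the last factor. The expansions are unchanged, and now

$$\sum_{j:\,l(j)=l}p_j\,B_{j,1}\otimes\dots\otimes B_{j,t}=0\qquad(1\le t<n).\tag{4.1}$$

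*Step 2.* Take three equal qubit registers $R,R',R''$, each able to hold a label $(j,b)$ with $b\in\{0,1\}^s$. Put $\Omega=\sum_{j,b}(2^{-s}p_j)^{1/2}|j,b\rangle$. Let $U_1$ and $U_2$ add the label in $R$ bitwise to $R'$ and to $R''$, respectively. For $1\le t\le n$, let $U_{t+2}$ apply $B_{j,t}^{\,b_{l(j)}}$ to data qubit $t$ when $R$ holds $(j,b)$, and act trivially on unused labels.

Add $n+2$ clock qubits, write $|\hat t\rangle=|1^t0^{n+2-t}\rangle$, and define

$$V\psi=(n+3)^{-1/2}\sum_{t=0}^{n+2}|\hat t\rangle\otimes U_t\cdots U_1\big(\Omega\otimes|0\rangle\otimes|0\rangle\otimes J\psi\big).$$

The range of $V$ is the common kernel of the following positive semidefinite operators.

- The projectors onto $|01\rangle$ on adjacent clock qubits. These allow only the clock states $|\hat t\rangle$.
- The operators $|0\rangle\langle0|\otimes h$, with the first factor on the first clock qubit. Here $h$ is a code check, or $I-\Omega\Omega^*$ on $R$, or $I-|0\rangle\langle0|$ on $R'$ or on $R''$. These fix the form of the component at time $0$.
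- The operators $w_tw_t^*$, where $w_t=|100\rangle\otimes I-|110\rangle\otimes U_t$ involves clock qubits $t-1,t,t+1$, with nonexistent ones omitted. These force the component at time $t$ to be $U_t$ times the preceding one.

Let $S_{q+1},\dots,S_m$ be the sets of qubits on which these operators act. Each contains at most three clock qubits and four data qubits, and misses one of the three registers. For $i\le q$, let $S_i$ consist of the three copies of the bits $b_l$, $l\in\Lambda_i$.

*Step 3.* Let $O$ act on $S_i$ with $i>q$, and expand $V^*OV$ over pairs of times $t,t'$. Terms with $|t-t'|>3$ vanish, because the clock states differ outside $S_i$.

If $t,t'\ge2$, the register missed by $S_i$ forces equal labels on both sides. The Pauli factors then cancel, except on the data qubits of $S_i$ and on at most three others. If $\min(t,t')\le1$, at most two data qubits have been acted on. In both cases we compress an operator on at most seven data qubits, so $V^*OV$ is scalar.

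Now let $O$ act on $S_i$ with $i\le q$. Only $t=t'$ contributes, and the times $t\le2$ give scalars. At later times, only the matrix units $|\beta'\beta'\beta'\rangle\langle\beta\beta\beta|$ with $\beta,\beta'\in\{0,1\}^{\Lambda_i}$ contribute. At time $t+2$, such a unit gives a scalar plus a positive multiple of

$$\sum_{l:\,\beta_l\ne\beta_l'}\ \sum_{j:\,l(j)=l}p_j\,J^*(B_{j,1}\otimes\dots\otimes B_{j,t}\otimes I)J.$$

By (4.1) this vanishes for $t<n$. For $t=n$ it equals $\sum_{l:\beta_l\ne\beta'_l}A_l$. Hence the compressions of the Hermitian operators on $S_i$ form exactly $\mathcal L_i$.

*Step 4.* Let $\rho_i$ be the marginal of $VYV^*$ on $S_i$. For $i>q$, its support lies in the kernel of the corresponding operator of Step 2. So $\mathcal H\subseteq\operatorname{ran}V$. By Step 3 and the hypothesis on $C_i$, each $\rho_i$ is also the marginal of a state whose support is all of $\operatorname{ran}V$. This gives the reverse inclusion. □

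**Theorem 4.2.** *For every $d\ge1$ there is a consistent marginal problem on qubits, of singularity degree $d$, for which Algorithm 2.2 with $X^0=I/\dim\mathcal H$ satisfies*

$$D(X^*,X^k)\asymp k^{-1/(2^{d+1}-1)}$$

*under every almost cyclic control.*

**Proof.** We adapt Sturm's example [19]. Take a power of four $N\ge d+2$, and number the coordinates from $0$. Define

$$\langle A_1,X\rangle=X_{11}+\sum_{j>d+1}X_{jj},\qquad\langle A_{j+1},X\rangle=X_{j+1,j+1}-\operatorname{Re}X_{0j}\quad(1\le j\le d).$$

Let $Y$ be the diagonal state with $Y_{00}=3/4$ and $Y_{d+1,d+1}=1/4$. Let $\mathcal L_1,\dots,\mathcal L_{d+1}$ be spanned by $I$ and, respectively, $A_1+A_{d+1},A_2,\dots,A_{d+1}$. The value of each of these matrices at $Y$ lies strictly between its extreme eigenvalues. So each $C_i$ contains a positive definite state, and Lemma 4.1 applies.

The matrices $E_j=A_j$, $j\le d$, give a chain (3.5) ending in the span of the coordinates $0$ and $d+1$. The feasible states are the states on this span with diagonal $(3/4,1/4)$. Thus $X^*=Y$.

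For small $t>0$, let $\psi$ have entries $\psi_0=1$ and $\psi_j=t^{2^{d-j}}$ for $1\le j\le d$, and zeros elsewhere. Put

$$\lambda=\frac{3}{4(\|\psi\|^2+t)},\qquad X(t)=\lambda\psi\psi^*+\big(\tfrac14+\lambda t\big)\,|d+1\rangle\langle d+1|.$$

This state agrees with $Y$ on $A_2,\dots,A_{d+1}$, and $\langle A_1,X(t)\rangle=\lambda t^{2^d}$. Its marginals therefore have errors $O(t^{2^d})$. Its nonzero eigenvalues are $\frac34-\lambda t$ and $\frac14+\lambda t$, so $f^*-f(X(t))\gtrsim t$. Hence $\omega(r)\gtrsim r^{2^{-d}}$ for small $r$.

The singularity degree lies between $1$ and $d$, and the bound on $\omega$ in Theorem 3.2 excludes every value below $d$. Theorem 3.1(iii) and equality in (2.6) finish the proof. □

## 5. Exact projections

For affine sets, the corrections in [5, Algorithm 2.4] have no effect on the iterates. In the setting of Example 2.1, that algorithm is therefore

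$$X^{k+1}=\operatorname{argmin}\{D(X,X^k)\mid X\text{ a state},\ \Phi_{i_k}X=\rho_{i_k}\}.\tag{5.1}$$

In this section $X^k$ denotes these iterates, and $\delta_k=D(X^*,X^k)$. By **F3** the iterates are positive definite on $\mathcal H$, and $\log X^{k+1}-\log X^k$ lies in the range of $\Phi_{i_k}^*$. Consequently

$$\eta_k:=\delta_k-\delta_{k+1}=D(X^{k+1},X^k)\ge\tfrac12\|X^{k+1}-X^k\|^2.\tag{5.2}$$

**Theorem 5.1.** *Suppose that the marginals are consistent, that each $\rho_i$ is positive definite on the whole space of $S_i$, and that $d\le1$. Then (5.1), with any almost cyclic control, satisfies $D(X^*,X^k)\to0$.*

**Proof.** Put $H^k=\log X^k$ and $L_k=1+\|H^k\|$. Here $\mathcal H$ is the whole tensor product, so $A=H^k-H^{k+1}$ has the form $O\otimes I$. With $H_s=H^{k+1}+sA$, Taylor's formula gives

$$\eta_k=\int_0^1(1-s)\,\frac{d^2}{ds^2}\operatorname{tr}e^{H_s}\,ds.$$

Work in an eigenbasis of $H_s$, with eigenvalues $h_a$. The inequality $(1-e^{-x})/x\ge1/(1+x)$ for $x>0$ shows that

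$$\frac{d^2}{ds^2}\operatorname{tr}e^{H_s}=\sum_{a,b}|A_{ab}|^2\,\frac{e^{h_a}-e^{h_b}}{h_a-h_b}\ge\frac{\operatorname{tr}(O^2\,\Phi_{i_k}e^{H_s})}{1+2\|H_s\|},$$

where the quotient means $e^{h_a}$ if $h_a=h_b$. We have $\operatorname{tr}e^{H_s}\le1$ and $D(X^*,e^{H_s})\le\delta_0$. As in Step 1 of Theorem 3.1, the matrices $\Phi_{i_k}e^{H_s}$ are uniformly positive definite. Thus $\|A\|^2\lesssim\eta_k(L_k+L_{k+1})$, and so $|\sqrt{L_{k+1}}-\sqrt{L_k}|\lesssim\sqrt{\eta_k}$. Summing gives $L_k=O(k)$.

Let $P$ be the projector onto $F$. Since $-H^k\succeq0$ and $\langle X^*,-H^k\rangle$ is bounded, $PH^kP$ is bounded and $\|H^kP\|\lesssim\sqrt{L_k}$. The linear map $B\mapsto BP$ on $\mathcal L$ has a linear right inverse on its range. So we can write

$$H^k-H^0=B'+B'',\qquad B',B''\in\mathcal L,\quad\|B'\|\lesssim\sqrt{L_k},\quad B''P=0.$$

If $d=0$, then $B''=0$. If $d=1$, then $H^k\preceq0$ gives $B''\preceq c\sqrt{L_k}(I-P)\preceq c'\sqrt{L_k}E_1$. In both cases

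$$\delta_k=f^*-f(X^k)+\langle B'+B'',X^k-X^*\rangle\le f^*-f(X^k)+c''\sqrt{L_k}\max_i\|\Phi_iX^k-\rho_i\|.$$

Define $\Delta_n$ and $r_n$ as before. By (5.2) we obtain $\Delta_{n+1}\le\omega(cr_n)+c\sqrt{n+1}\,r_n$, and we conclude as in Step 3 of Theorem 3.1. □

**Theorem 5.2.** *There are consistent marginals on a system of qubits, some of them singular, with the following property. For every control that uses each index infinitely often, the exact projections (5.1) from $X^0=I/\dim\mathcal H$ converge to a consistent state that does not have maximum entropy.*

**Proof.** *Step 1.* Consider the $16\times16$ matrices

$$H=M\oplus\operatorname{diag}(u_1-4u_2,\ u_2-4u_1,\ -v_1-v_2)\oplus0_{10},\qquad M=\begin{pmatrix}-u_1&y&v_1\\y&-u_2&v_2\\v_1&v_2&0\end{pmatrix}.$$

For $i=1,2$, let $\mathcal L_i$ be spanned by $I$ and the derivatives of $H$ with respect to $u_i,v_i,y$. Let $Y$ be the uniform state on the coordinates $3,7,\dots,16$. The sets of Lemma 4.1 are

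$$\begin{aligned}C_1:&\quad X_{44}=X_{11}+4X_{55},&2\operatorname{Re}X_{13}&=X_{66},&\operatorname{Re}X_{12}&=0,\\C_2:&\quad X_{55}=X_{22}+4X_{44},&2\operatorname{Re}X_{23}&=X_{66},&\operatorname{Re}X_{12}&=0.\end{aligned}$$

Each contains a positive definite state. Adding the first equations shows that a common point vanishes in rows $1,2,4,5$, and then also in row $6$. Hence $X^*=Y$.

For the marginals given by Lemma 4.1, discard the idle steps of (5.1). What remains are alternating projections onto $C_1$ and $C_2$. The iterates have the form $Z/\operatorname{tr}Z$ with $Z=e^H$, and projection onto $C_i$ minimizes $\operatorname{tr}Z$ over $u_i,v_i,y$. Thus $\operatorname{tr}Z$ decreases from $16$.

By (5.2), all cluster points are feasible. Therefore $Z_{jj}\to0$ for $j=1,2,4,5,6$. Since $Z_{jj}\ge e^{H_{jj}}$, the numbers $u_1$, $u_2$ and $s=v_1+v_2$ tend to infinity. Since $\operatorname{tr}Z$ converges, so does $Z$.

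Let $\mu\in[0,\log16]$ be the largest eigenvalue of $M$, and let $\xi$ be a unit eigenvector for it with $\xi_3\ge0$. Then $\xi\to(0,0,1)$ and $\lim Z_{33}=\lim e^\mu$. As $Z_{77}=1$, it suffices to prove that $\lim\mu>0$.

*Step 2.* Consider a sufficiently late iterate in $C_2$; the other case is symmetric. Put $u=u_1$. From $\mu I-M\succeq0$ we have $v_i^2\le\mu(\mu+u_i)$. Also

$$16\ge e^{u_2-4u_1}=Z_{55}\ge Z_{22}\ge Z_{23}^2/Z_{33}\ge e^{-2s}/64.$$

Together these give

$$2u\le u_2\le5u,\qquad s\lesssim\sqrt u,\qquad\mu\gtrsim1/u.\tag{5.3}$$

In particular, $u$ eventually at least doubles at each alternation.

Let $g$ be the gap between the two largest eigenvalues of $M$. Since $Z_{12}=0$, the eigenvector equation for $e^M$ gives

$$\xi_i=\frac{Z_{i3}\,\xi_3}{e^\mu-Z_{ii}}\qquad(i=1,2).\tag{5.4}$$

Hence $\xi_2\gtrsim e^{-s}$. The spectral expansion of $Z_{12}=0$ gives $|\xi_1\xi_2|\le e^{-g}$, so $|\xi_1|\lesssim e^{s-g}$.

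Next we show that $y\xi_1\xi_2\le0$. This product is unchanged by sign changes of the first two coordinates, so for this purpose we may assume $Z_{13},Z_{23}\le0$. Then $\xi_1\xi_2\ge0$ by (5.4). The matrix $W=I-e^M/16$ has nonnegative entries, and $M=(\log16)I-\sum_{j\ge1}W^j/j$. So $y\le0$, as required.

The equation $M\xi=\mu\xi$ implies

$$(\mu+u_1)\xi_1^2+(\mu+u_2)\xi_2^2-2y\xi_1\xi_2=\mu\xi_3^2,$$

whence $\xi_1^2\le\mu/u$. If $g\le2s+3\log u$, this and (5.3) give $g\xi_1^2\lesssim\mu/\sqrt u$. Otherwise $g\xi_1^2\lesssim ge^{2s-2g}\le u^{-3}$. In both cases

$$g\xi_1^2\lesssim\mu/\sqrt u.\tag{5.5}$$

*Step 3.* Let $\mu'\ge0$ be the largest eigenvalue of the submatrix of $M$ on the coordinates $2,3$, so that $\mu'(\mu'+u_2)=v_2^2$. The adjugate of $\mu I-M$ is $\kappa\xi\xi^*$, where

$$0\le\kappa\le g\operatorname{tr}(\mu I-M)\lesssim gu.$$

Its first diagonal entry gives

$$(\mu-\mu')(\mu+\mu'+u_2)=\mu(\mu+u_2)-v_2^2=\kappa\xi_1^2.$$

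By (5.5), $\mu'\ge(1-c/\sqrt u)\mu$. The next projection leaves this submatrix unchanged, so the next value of $\mu$ is at least $\mu'$. The numbers $1/\sqrt u$ are summable over the alternations, and $\mu>0$ at every late iterate. Therefore $\lim\mu>0$. □

## 6. Connections, comparisons and interpretation

If each $\Phi_i$ is the identity, Algorithm 2.2 is Dykstra's algorithm with Bregman projections, and **Q** is the condition of Bauschke and Lewis [2]. For diagonal matrices and marginalization maps, it is the algorithm of [5, 8] applied to the sets $\Phi_i^{-1}K_i$. In that case **Q** asks neither for a positive feasible vector, as [2] does, nor for a common point of relative interiors, as [5] does. Wang and Pong [20] studied a Euclidean method that likewise projects only in the output spaces of linear maps.

With one measurement channel and one prescribed output, Algorithm 2.2 is a normalized form of Ji's matrix iterative scaling [11]. Its local rate at a positive definite solution was studied in [10]. The convergence argument of [11] identifies the limit as the unique point where the linear family meets the closure of the exponential family. Without a positive definite solution this uniqueness can fail, as [21] and Theorem 5.2 show, and our proofs do not use it.

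The dual values $\varphi_k$ and the half-spaces (2.3) come from [5]. The square-summability argument that ends Step 3 of Theorem 3.1 is due to Boyle and Dykstra [4]. The sharp exponent rests on Step 2, which has a geometric meaning. When the stored normals become large, their directions approach those that separate $K_1\times\dots\times K_m$ from the set of attainable outputs. These directions enter the duality gap with a favourable sign, so only an arbitrarily small fraction of the multipliers has to be paid for.

Theorem 3.2 also gives an exact remainder in strong subadditivity. Let $\rho_{AB}$ and $\rho_{BC}$ be consistent and positive definite, and fit them alternately from the maximally mixed state. Then

$$Z^2=\exp(\log\rho_{AB}+\log\rho_{BC}-\log\rho_B),$$

the operator used by Lieb and Ruskai [15]. Logarithmic formulas of this kind, and maximum entropy completions, are studied in [14]. For a consistent state $Y$, the quantity $D(Y,Z^2)$ is the conditional mutual information $I(A:C\,|\,B)_Y$. Moreover,

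$$D(X^*,Z^k)-D(X^*,Z^{k+1})=D(\rho_{i_k},\Phi_{i_k}Z^k)\ge0,$$

and $\operatorname{tr}Z^k\to1$ by (2.5). Summing, we obtain

$$\min_{Y\text{ consistent}}I(A:C\,|\,B)_Y=\sum_{k\ge2}D(\rho_{i_k},\Phi_{i_k}Z^k).$$

This series is therefore the best lower bound on the conditional mutual information that depends only on the two marginals.

Our constants depend on the data, so the rates are not complexity bounds in the number of qubits. The examples in Theorems 4.2 and 5.2 use singular marginals. We have not determined whether exact projections always converge to the solution for positive definite marginals when $d\ge2$. For Algorithm 2.2, that case is covered by Theorem 3.2.
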